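\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ot}{\otimes}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\mat}[1]{\begin{pmatrix}#1\end{pmatrix}}
\newcommand{\epro}{\hfill$\blacksquare$}

\title{Convex Algorithm Synthesis with Causal Multipliers:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short and self-contained proof of the theorem of Scherer, Ebenbauer and
Holicki which turns the joint search for an optimization algorithm and a causal
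stability multiplier into a semi-definite program. The four matrices which enter
the convexifying transformation are shown to be the blocks of a single Kronecker
product formula, from which all required commutation identities can be read off.
The synthesis inequalities then follow by counting the dimensions of subspaces on
which a quadratic form is negative. No assumption is added, and neither
realization theory nor the elimination theorem for output-feedback design is
invoked.
\end{abstract}

\section{Introduction}

A first order method for strongly convex minimization is a linear system in a loop
with a gradient, and its convergence rate can be certified with integral quadratic
constraints \cite{LRP}. If the algorithm and the multiplier in such a certificate
are both unknown, the resulting matrix inequalities are not convex. For causal
multipliers, convexity can be restored because scalar transfer functions commute.
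This idea was implemented with the Youla parametrization in \cite{SE21} and in the
state-space in \cite{HS21}. Scherer, Ebenbauer and Holicki \cite[Theorem~8]{SEH}
removed the restrictions which \cite{HS21} places on the plant. Their theorem has
since been applied to time-varying optimization \cite{VB}, while the synthesis
procedures in \cite{MSJI} for composite problems rely on local search or on
alternation.

The proof in \cite{SEH} has three layers. Realization theory is used to construct
a similarity between the two series connections of the plant and the multiplier.
The controller is removed with the elimination theorem of \cite{GA,IS}. Finally, a
tailored annihilator permits to reduce one of the remaining inequalities.

The goal of this note is to prove the same theorem by simpler means. One explicit
formula replaces the first layer. It reveals the filtered plant as a cascade of a
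system with the order of the original plant and the stable inverse of the
multiplier. For this cascade, Sylvester's law of inertia replaces the other two
layers. Only standard linear algebra is taken for granted.

Sec.~\ref{Sset} describes the setting and Sec.~\ref{Ssyn} states the theorem. The
cascade is introduced in Sec.~\ref{Scas}, the dimension counts in Sec.~\ref{Sneg},
and Sec.~\ref{Scon} concludes. A comparison with earlier arguments and all proofs
follow the references.

We write $A\prec B$ if $B-A$ is symmetric and positive definite, and $A\leq B$ for
the entrywise order. For symmetric $P$ we set $|x|_P^2:=x^\top Px$. The operators
$\col$ and $\diag$ stack their arguments vertically and diagonally. The columns of
$M_\bot$ are a basis of $\ker M$, and $\mathcal K(A,B):=(B,AB,\ldots,A^{l-1}B)$ for
$A\in\R^{l\times l}$. Since only one time step is ever considered, the successor
of a state $x$ is denoted by $x_+$.

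\section{Algorithm Design as a Feedback Problem}\label{Sset}

\subsection{The Plant and the Multipliers}

After exponential weighting with a rate $\rho\in(0,1]$ and a static loop
transformation, the plant in \cite[Sec.~VI]{SEH} has the form
\begin{equation}\label{plant}
x_+=Ax+B_wq+Bu,\qquad p=C_zx+D_{zw}q+Eu,\qquad y=Cx
\end{equation}
with $x\in\R^n$ and scalar signals $p,q,u$. The transformed gradient acts between
$p$ and $q$, and the algorithm is a controller which maps $y$ to $u$. We drop the
tildes and bars used in \cite{SEH} and write $E$ for $\tilde D_z$. The real
matrices in \eqref{plant} may be arbitrary.

Fix a polynomial $\alpha(z)=\alpha_0+\cdots+\alpha_{l-1}z^{l-1}+z^l$ with
$\alpha_0,\ldots,\alpha_{l-1}\leq0$ whose roots have modulus less than $\rho$. Let
$A_f$ be its companion matrix with last row $(-\alpha_0,\ldots,-\alpha_{l-1})$,
and let $B_f$ be the last unit vector of $\R^l$. Then
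\begin{equation}\label{comp}
(zI-A_f)\col(1,z,\ldots,z^{l-1})=B_f\,\alpha(z).
\end{equation}
The multipliers are the filters
\begin{equation}\label{filter}
\xi_+=A_f\xi+B_fp,\qquad r=C_f\xi+D_fp
\end{equation}
whose free coefficients $(C_f,D_f)\in\R^{1\times l}\times\R$ obey
\begin{equation}\label{adm}
C_f\mathcal K(A_f,B_f)\leq0,\qquad D_f+C_f(\rho I-A_f)^{-1}B_f>0.
\end{equation}
With $k:=l+n$ and $\hat x=\col(\xi,x)\in\R^k$, the filtered plant reads as
\begin{equation}\label{full}
\mat{\hat x_+\\ r\\ y}=
\mat{\hat A&\hat B_w&\hat B\\ \hat C_z&\hat D_{zw}&\hat D_z\\ \hat C&0&0}
\mat{\hat x\\ q\\ u}:=
\left(\begin{array}{cc|c|c}
A_f&B_fC_z&B_fD_{zw}&B_fE\\ 0&A&B_w&B\\ \hline
C_f&D_fC_z&D_fD_{zw}&D_fE\\ \hline 0&C&0&0\end{array}\right)
\mat{\hat x\\ q\\ u}.
\end{equation}

\subsection{The Design Specification}

We close the loop with a controller
\begin{equation}\label{con}
x^c_+=A_cx^c+B_cy,\qquad u=C_cx^c+D_cy
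\end{equation}
of any order and set $\chi=\col(\hat x,x^c)$. Written as a quadratic form, the
analysis inequality of \cite{SEH} requires that
\begin{equation}\label{ana}
\X\succ0\quad\text{and}\quad
|\chi_+|_\X^2-|\chi|_\X^2+2qr<0\ \text{ for all }(\chi,q)\neq0.
\end{equation}
Conditions \eqref{adm} and \eqref{ana} are the hypotheses of
\cite[Theorem~7]{SEH}, which certifies convergence of the algorithm with rate
$\rho$. This explains their relevance but is not used below.

\section{Convex Synthesis Conditions}\label{Ssyn}

Throughout, we assume as in \cite{SEH} that every eigenvalue $\lambda$ of $A_f$
satisfies
\begin{equation}\label{spec}
\det(\lambda I-A)\neq0\quad\text{and}\quad
G(\lambda):=E+C_z(\lambda I-A)^{-1}B\neq0.
\end{equation}
The spectra of $A_f$ and $A$ are thus disjoint, and both $\mathcal K(A_f,B_f)$ and
$\alpha(A)$ are invertible. Hence there are unique $K,L,M,N$ with
\begin{enumerate}
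\item[1)] $A_fK-KA+B_fC_z=0$,
\item[2)] $L\,\mathcal K(A_f,B_f)=\mathcal K(A_f,B_fE-KB)$,
\item[3)] $M\alpha(A)=D_f\alpha(A)+(C_f\ot I_n)\col(I,A,\ldots,A^{l-1})$,
\item[4)] $AN-NA_f+BC_f=0$.
\end{enumerate}
Lemma~\ref{Lcom} will confirm that $L$ is invertible. We define
\[
T:=\mat{NL^{-1}&M-NL^{-1}K},\qquad U:=\diag(I_l,C_\bot,1),\qquad
V^\top:=\mat{B^\top&E}_\bot
\]
and abbreviate
\[
J(P):=\diag\left(P,-P,\mat{0&1\\1&0}\right),\quad
H:=\mat{\hat A&\hat B_w\\ I&0\\ \hat C_z&\hat D_{zw}\\ 0&1}U,\quad
W:=V\mat{-I&A&0&T\hat B_w\\ 0&C_z&-1&\hat D_{zw}}.
\]

\begin{theorem}[{\cite[Theorem~8]{SEH}}]\label{Tsyn}
Under \eqref{spec}, statements (a) and (b) are equivalent.
\begin{enumerate}
\item[(a)] There are $(C_f,D_f)$ with \eqref{adm}, a controller \eqref{con} and a
matrix $\X$ such that \eqref{ana} holds.
\item[(b)] There are $(C_f,D_f)$ with \eqref{adm} and symmetric
$X\in\R^{k\times k}$, $Y\in\R^{n\times n}$ such that
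\begin{gather}
H^\top J(X)H\prec0,\label{lmip}\\
WJ(Y)W^\top\succ0,\label{lmid}\\
\mat{Y&T\\ T^\top&X}\succ0.\label{lmic}
\end{gather}
\end{enumerate}
\end{theorem}

In \cite{SEH}, the matrices $T$ and $Y$ carry a tilde, $\hat B_w$ also appears as
$\hat B_1$, and $I_n$ in 3) is misprinted as $I_l$. Since $K,L$ are constant and
$M,N$ are linear in $(C_f,D_f)$, the constraints in (b) are affine in all
unknowns. The proof in Sec.~\ref{PT} combines the lemmas of the next two sections.

\section{Commutation and a Cascade Structure}\label{Scas}

The eigenvalues of $A_f\ot I_n-I_l\ot A$ are the differences of those of $A_f$ and
$A$. By \eqref{spec}, this matrix has an inverse $R$. Our main observation is that
the four equations 1)--4) are solved at once by
\begin{equation}\label{key}
\boxed{\ \mat{L&K\\ N&M}=\mat{EI_l&0\\ 0&D_fI_n}
+\mat{I_l\ot C_z\\ C_f\ot I_n}R\mat{I_l\ot B&-B_f\ot I_n}.\ }
\end{equation}
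The factor to the right of $R$ annihilates $\col(B_f,B)$, and the one to its left
is annihilated by $(C_f,-C_z)$. This is how commutation enters, and it leads to
the following result.

\begin{lemma}\label{Lcom}
Formula \eqref{key} holds and $L$ is invertible. Moreover, there is a row $F$ such
that, for every step of \eqref{full}, the quantities $\eta:=T\hat x$,
$\eta_+:=T\hat x_+$ and $v:=F\hat x+D_fu$ satisfy
\begin{equation}\label{red}
\eta_+=A\eta+T\hat B_wq+Bv,\qquad r=C_z\eta+\hat D_{zw}q+Ev.
\end{equation}
\end{lemma}

The proof is in Sec.~\ref{PLcom}. We call \eqref{red} the reduced plant. The
multiplier only affects the coefficients of $q$ in \eqref{red}, which is the
reason why \eqref{lmid} is affine.

As the remaining $l$ coordinates we keep the filter state $\xi$. Elimination of
$p$ from \eqref{filter} gives
\begin{equation}\label{inv}
\xi_+=A_i\xi+B_fD_f^{-1}r\quad\text{with}\quad A_i:=A_f-B_fD_f^{-1}C_f.
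\end{equation}
This system is driven by the output of \eqref{red} and does not act back on it. It
is well-defined and stable due to the following part of \cite[Lemma~6]{SEH}, whose
short argument is repeated in Sec.~\ref{PLinv}.

\begin{lemma}\label{Linv}
If \eqref{adm} holds, then $D_f>0$ and all eigenvalues of $A_i$ have modulus less
than one.
\end{lemma}

\section{Dissipation and Negative Subspaces}\label{Sneg}

A subspace is called negative (positive) for a real quadratic form $\sigma$ if
$\sigma$ is negative (positive) definite on it. Let $\nu(\sigma)$ be the largest
dimension of a negative subspace, i.e., the number of negative eigenvalues of
$\sigma$. We use Sylvester's law of inertia in the following form.
\begin{itemize}
\item[(S)] If $\sigma$ is definite on $\mathcal N$, the whole space is the direct
sum of $\mathcal N$ and its $\sigma$-orthogonal complement, and the inertia of
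$\sigma$ is the sum of the inertias of the two restrictions. In particular, every
negative subspace is contained in one of dimension $\nu(\sigma)$.
\end{itemize}
To the systems \eqref{full} and \eqref{red} we attach the quadratic forms
\[
\sigma_P(\hat x,q,u):=|\hat x_+|_P^2-|\hat x|_P^2+2qr,\qquad
\tau_Y(\eta,q,v):=|\eta_+|_{Y^{-1}}^2-|\eta|_{Y^{-1}}^2+2qr,
\]
where $P$ is symmetric and $Y\succ0$. By the definition of $U$, inequality
\eqref{lmip} says that
\begin{equation}\label{primal}
\sigma_X(\hat x,q,0)<0\quad\text{for all }(\hat x,q)\neq0\text{ with }\hat C\hat x=0.
\end{equation}
Inequality \eqref{lmid} is a dimension count for the reduced plant.

\begin{lemma}\label{Ldual}
For $Y\succ0$, \eqref{lmid} holds iff $\nu(\tau_Y)\geq n+1$.
\end{lemma}

The corresponding count for the filtered plant yields a controller.

\begin{lemma}\label{Lcon}
Suppose that $0\prec P\prec X$, that $X$ satisfies \eqref{primal}, and that
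$\nu(\sigma_P)\geq k+1$. Then \eqref{ana} holds for some controller of order $k$
and some $\X$.
\end{lemma}

These lemmas are proved in Secs.~\ref{PLdual} and \ref{PLcon}. To obtain
Theorem~\ref{Tsyn}, it remains to pass a storage function along the cascade. For
necessity, we minimize the closed-loop storage over all states with a given value
of $\eta$. For sufficiency, we add a small multiple of a Lyapunov function for
\eqref{inv} to $|\eta|^2_{Y^{-1}}$.

\section{Conclusions}\label{Scon}

The synthesis theorem of \cite{SEH} follows from formula \eqref{key}, the
stability of the inverse multiplier and the law of inertia. The proof constructs a
controller of order $n+l$. In passing between (a) and (b), the multiplier is kept
up to an arbitrarily small change of the scalar $D_f$.

\section{Relations to Earlier Arguments}\label{Srel}

The only earlier proof of Theorem~\ref{Tsyn} in this generality that we know is
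the one in \cite{SEH}. The result is quoted without proof in \cite{VB}, and we
could not consult the text of the later tutorial \cite{SE25}.

The commutation result \cite[Lemma~9]{SEH} is derived from an additive
decomposition of transfer functions, a verification of minimality, the uniqueness
of minimal realizations, two canonical forms and the solution formula of \cite{SB}.
It needs an observable multiplier whose zeros avoid the spectrum of $A$. All of
this is replaced by \eqref{key}, which holds for every $(C_f,D_f)$. Keeping $\xi$
as a coordinate gives a cascade, so that no annihilator has to be constructed for
the filtered plant. The part of \cite{GA,IS} that is needed is proved directly in
Lemmas~\ref{Ldual} and \ref{Lcon}.

Several ideas are borrowed. The use of commutation is due to \cite{SE21,HS21}. From
\cite{SEH} we take the matrix $T$, Lemma~\ref{Linv}, the device of perturbing the
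multiplier, and the scaled Lyapunov matrix for $A_i$. Solving Sylvester equations
with Kronecker products is classical \cite[Ch.~4]{HJ}. Lemma~\ref{Ldual} is a
version of the dualization lemma, see \cite{S01}. Lemma~\ref{Lcon} is the
sufficiency part of \cite{GA,IS} in another form, with the storage function known
from observer-based $H_\infty$-control. Its proof is close to the inertia proofs of
the elimination lemma \cite{S01,Hel,HS20} and to the use of maximal negative
subspaces as graphs in \cite{BH}.

\section{Appendix: Proofs}

\subsection{Proof of Lemma~\ref{Lcom}}\label{PLcom}

\emph{Step 1.} Let us define $K,L,M,N$ by \eqref{key} and verify 1)--4). The
matrix $R$ commutes with $A_f\ot I_n$ and $I_l\ot A$, and the mixed product rule
gives
\begin{align*}
A_f(I_l\ot C_z)&=(I_l\ot C_z)(A_f\ot I_n),&
(I_l\ot B)A_f&=(A_f\ot I_n)(I_l\ot B),\\
A(C_f\ot I_n)&=(C_f\ot I_n)(I_l\ot A),&
(B_f\ot I_n)A&=(I_l\ot A)(B_f\ot I_n).
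\end{align*}
With $R(A_f\ot I_n-I_l\ot A)=I$ we obtain
\begin{equation}\label{idA}
\begin{aligned}
LA_f&=A_fL,&\qquad KA-A_fK&=(I_l\ot C_z)(B_f\ot I_n)=B_fC_z,\\
MA&=AM,& NA_f-AN&=(C_f\ot I_n)(I_l\ot B)=BC_f.
\end{aligned}
\end{equation}
Since $B,B_f$ are columns and $C_z,C_f$ are rows, we have
$(I_l\ot B)B_f=B_f\ot B=(B_f\ot I_n)B$ and
$C_f(I_l\ot C_z)=C_f\ot C_z=C_z(C_f\ot I_n)$. Multiplying \eqref{key} by
$\col(B_f,B)$ from the right, or by $(C_f,-C_z)$ from the left, therefore gives
\begin{align}
LB_f+KB&=B_fE,& NB_f+MB&=BD_f,\label{idB}\\
C_fL-C_zN&=EC_f,& C_fK-C_zM&=-D_fC_z.\label{idC}
\end{align}
Equations 1) and 4) are contained in \eqref{idA}. Equation 2) follows from
$LA_f^jB_f=A_f^jLB_f=A_f^j(B_fE-KB)$. Substituting $A$ for $z$ in \eqref{comp}
shows $\col(I,A,\ldots,A^{l-1})=-R(B_f\ot I_n)\alpha(A)$, and multiplication with
$C_f\ot I_n$ gives 3). By uniqueness, \eqref{key} is proved.

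\emph{Step 2.} By \eqref{idA}, $\ker L$ is $A_f$-invariant. If $L$ were singular,
there would hence be a complex vector $a\neq0$ with $La=0$ and $A_fa=\lambda a$.
But $R(a\ot B)=a\ot(\lambda I-A)^{-1}B$ and \eqref{key} imply $La=G(\lambda)a$,
which is nonzero by \eqref{spec}.

\emph{Step 3.} Put $\zeta:=L^{-1}(\xi-Kx)$ and $F\hat x:=C_f\zeta$. Then
\[
\xi=L\zeta+Kx,\qquad \eta=N\zeta+Mx,\qquad v=C_f\zeta+D_fu.
\]
The terms with $q$ in \eqref{red} are correct by the definitions of $\hat B_w$ and
$\hat D_{zw}$. By linearity we may thus take $q=0$. With
$\zeta_+:=A_f\zeta+B_fu$, the identities \eqref{idA}--\eqref{idC} yield
\[
L\zeta_++Kx_+=A_f\xi+B_fp=\xi_+,\qquad
N\zeta_++Mx_+=A\eta+Bv,\qquad
C_f\xi-C_z\eta=Ev-D_fp.
\]
The first two equations say that $T\hat x_+=A\eta+Bv$, and the third says that
$r=C_z\eta+Ev$. \epro

\subsection{Proof of Lemma~\ref{Linv}}\label{PLinv}

By \eqref{adm}, $h_j:=C_fA_f^jB_f\leq0$ for $j<l$. The Cayley--Hamilton recursion
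$h_{j+l}=\sum_{s=0}^{l-1}(-\alpha_s)h_{j+s}$ extends this to all $j$. For
$|z|\geq\rho$ we have
$\psi(z):=D_f+C_f(zI-A_f)^{-1}B_f=D_f+\sum_{j\geq0}h_jz^{-j-1}$. Hence
$D_f\geq\psi(\rho)>0$ and $\operatorname{Re}\psi(z)\geq\psi(\rho)>0$. It follows
that $\det(zI-A_i)=\alpha(z)\psi(z)/D_f\neq0$ for $|z|\geq\rho$, which suffices
since $\rho\leq1$. \epro

\subsection{Proof of Lemma~\ref{Ldual}}\label{PLdual}

The matrix $J:=J(Y^{-1})=J(Y)^{-1}$ has $n+1$ positive and $n+1$ negative
eigenvalues. Since $\ker V=\im\col(B,E)$, the map
$(\eta,q,v)\mapsto\col(\eta_+,\eta,r,q)$ defined by \eqref{red} has the image
$\ker W$. The form $\tau_Y$ is the composition of $|\cdot|_J^2$ with this map.
Therefore $\nu(\tau_Y)\geq n+1$ iff $\ker W$ contains a $J$-negative subspace of
dimension $n+1$.

The spaces $\ker W$ and $\mathcal P:=\im(J^{-1}W^\top)$ are $J$-orthogonal
complements of each other. As $W$ has full row rank, \eqref{lmid} says that
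$\mathcal P$ is $J$-positive. If this is so, (S) shows that the restriction of $J$
to $\ker W$ has $n+1$ negative eigenvalues. Conversely, let $\ker W$ contain a
negative subspace of dimension $n+1$. Its $J$-orthogonal complement is positive by
(S), and it contains $\mathcal P$. \epro

\subsection{Proof of Lemma~\ref{Lcon}}\label{PLcon}

For $\chi=\col(\hat x,x^c)\in\R^{2k}$, define $\X\succ0$ by
$|\chi|_\X^2:=|\hat x|_P^2+|\hat x-x^c|_{X-P}^2$. We regard
\[
\Sigma:=|\chi_+|_\X^2-|\chi|_\X^2+2qr
=\sigma_P(\hat x,q,u)+|\hat x_+-x^c_+|_{X-P}^2-|\hat x-x^c|_{X-P}^2
\]
as a quadratic form in the independent variables $(\hat x,x^c,q,x^c_+,u)$, with
$\hat x_+$ and $r$ given by \eqref{full}. It has three properties.
\begin{enumerate}
\item[(i)] $\nu(\Sigma)\geq2k+1$. To see this, let $(\hat x,q,u)$ range over a
$\sigma_P$-negative subspace of dimension $k+1$, let $x^c\in\R^k$ be free, and set
$x^c_+=\hat x_+$.
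\item[(ii)] The subspace $\mathcal N$ given by $\hat C\hat x=0$, $x^c=x^c_+=0$ and
$u=0$ is negative. Indeed, $\Sigma$ equals $\sigma_X(\hat x,q,0)$ on $\mathcal N$,
and \eqref{primal} applies.
\item[(iii)] If $(\hat x,x^c,q)=0$, then $\Sigma=|\chi_+|_\X^2\geq0$.
\end{enumerate}
By (i), (ii) and (S), $\mathcal N$ lies in a negative subspace $\mathcal M$ of
dimension at least $2k+1$. By (iii), the projection of $\mathcal M$ to the
coordinates $(\hat x,x^c,q)\in\R^{2k+1}$ is injective, and hence bijective. Thus
$\mathcal M$ is the graph of a linear map $(\hat x,x^c,q)\mapsto(x^c_+,u)$. Since
$\mathcal N\subset\mathcal M$, this map vanishes whenever $x^c=0$ and
$\hat C\hat x=0$. It is therefore a linear function of $(x^c,y)$ alone, i.e., a
controller \eqref{con}. Negativity of $\Sigma$ on its graph is \eqref{ana}. \epro

\subsection{Proof of Theorem~\ref{Tsyn}}\label{PT}

\emph{Preparation.} All inequalities in (a) and (b) which involve $D_f$ are strict
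and depend continuously on $D_f$. They persist if $D_f$ is changed slightly and
the other unknowns are held fixed. By 1)--4), the block $M-NL^{-1}K$ of $T$ is the
sum of $D_fI_n$ and a matrix which is independent of $D_f$, so it is singular for
at most $n$ values of $D_f$. In both implications we may hence assume that this
block is invertible. Then $\hat x\mapsto(\xi,\eta)$ is bijective and $T$ has full
row rank. Since $D_f>0$ by Lemma~\ref{Linv}, the map
$(\hat x,q,u)\mapsto(\xi,\eta,q,v)$ is bijective as well.

\emph{Proof of (a)$\Rightarrow$(b).} Let $S:=(T\ \ 0)$, so that $S\chi=\eta$.
Define $Y:=S\X^{-1}S^\top\succ0$ and $Z:=\X^{-1}S^\top Y^{-1}$. Then $SZ=I$, and
expanding the last term below confirms that
\begin{equation}\label{pyth}
|\chi|_\X^2=|S\chi|_{Y^{-1}}^2+|\chi-ZS\chi|_\X^2\quad\text{for all }\chi.
\end{equation}
Given $(\eta,q)\neq0$, perform one step of the closed loop from $\chi=Z\eta$. By
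Lemma~\ref{Lcom}, this generates a step of \eqref{red} with $\eta_+=S\chi_+$ and
with an input $v$ that is linear in $\eta$. From \eqref{pyth} we get
$|\eta|_{Y^{-1}}^2=|\chi|_\X^2$ and $|\eta_+|_{Y^{-1}}^2\leq|\chi_+|_\X^2$. Hence
\eqref{ana} implies $\tau_Y(\eta,q,v)<0$. This shows $\nu(\tau_Y)\geq n+1$, and
Lemma~\ref{Ldual} gives \eqref{lmid}.

Let $X_0$ be the upper left $k\times k$ block of $\X$. If $x^c=0$ and
$\hat C\hat x=0$, then $x^c_+=0$ and $u=0$, so \eqref{ana} gives \eqref{primal}
for $X_0$. Moreover, \eqref{pyth} with $x^c=0$ shows that $X_0-T^\top Y^{-1}T$ is
positive semi-definite. For small $\delta>0$, the matrix $X:=X_0+\delta I$ thus
satisfies \eqref{lmip} and, by a Schur complement, also \eqref{lmic}.

\emph{Proof of (b)$\Rightarrow$(a).} By \eqref{lmic}, we have $Y\succ0$ and
$T^\top Y^{-1}T\prec X$. Lemma~\ref{Ldual} provides a $\tau_Y$-negative subspace
$\mathcal S$ of dimension $n+1$. By Lemma~\ref{Linv}, there is some $Q\succ0$ with
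$A_i^\top QA_i-Q=-2I$. Using \eqref{inv} and Young's inequality for the cross
term, we find a constant $c$ with
\[
|\xi_+|_Q^2-|\xi|_Q^2\leq-\xi^\top\xi+cr^2\quad\text{for all }\xi,r.
\]
For $\varepsilon>0$, define $P\succ0$ by
$|\hat x|_P^2:=|\eta|_{Y^{-1}}^2+\varepsilon|\xi|_Q^2$. Lemma~\ref{Lcom} then
implies
\[
\sigma_P(\hat x,q,u)\leq
\big[\tau_Y(\eta,q,v)+\varepsilon cr^2\big]-\varepsilon\,\xi^\top\xi.
\]
By \eqref{red}, the bracket is a quadratic form in $(\eta,q,v)$ only. Choose
$\varepsilon$ so small that it is negative definite on $\mathcal S$ and that
$P\prec X$. In the coordinates $(\xi,\eta,q,v)$, the subspace
$\R^l\times\mathcal S$ is then negative for $\sigma_P$. Its dimension is
$l+n+1=k+1$, and Lemma~\ref{Lcon} gives (a). \epro

\end{document}
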